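# A diagram criterion for the consistency of general bootstrap methods for degenerate U-statistics of any degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study degenerate U-statistics of any fixed degree, based on i.i.d. observations, whose kernels and distributions may change with the sample size. The bootstrap may draw i.i.d. observations from any estimated distribution and may use any degenerate kernel. Assuming only uniform integrability on both sides, we give a necessary and sufficient condition for the bootstrap to be consistent jointly over overlapping samples of proportional sizes. It must reproduce an explicit countable family of integrals, each involving a fixed number of observations. No variance, continuity, coupling or limit law is required. Under a growth condition on the moments of the kernels, we also show that the method of moments, applied jointly to subsample statistics, is valid in every degree, although the limit laws need not be determined by their moments.

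*AMS subject classifications:* primary 62G09, 60F05; secondary 62F40, 60G55.

*Keywords:* Bootstrap; Consistency; Method of moments; U-statistics; V-statistics.

## 1. Introduction

A general consistency theorem for the bootstrap is most useful when its conditions involve only a few observations at a time. Bickel and Freedman [1] obtained such a theorem for means by coupling, and Dehling and Mikosch [2] carried the idea over to degenerate U-statistics. Leucht and Neumann [3] extended it to general resampling schemes and to kernels with estimated parameters. They treat degree two under continuity and second moment conditions, and their limit is a weighted sum of centred $\chi^2$ variables. For higher degrees, see Arcones and Giné [4] and the recent work of Barthel and Jentsch [5], who assume strong $L^2$-convergence of the kernels.

These conditions are sufficient but not necessary. Kernels that vary with the sample size need not converge, rare configurations of observations can contribute to the limit, and a scheme can be consistent although every coupling fails. For sums, Gnedenko's convergence criterion [6] says exactly what has to be reproduced.

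We prove such a criterion for uniformly integrable degenerate U-statistics of every degree. The quantities to be reproduced are integrals of products of a damped kernel, indexed by finite hypergraphs, which we call diagrams. Their asymptotic agreement is sufficient for consistency. It is also necessary if consistency is required jointly over overlapping samples of proportional sizes.

Moments of U-statistics are sums of diagram integrals, but this does not prove sufficiency. The cube of a normal variable is a possible limit in degree three, and it is not determined by its moments [7]. Truncating the kernel does not remove this obstacle. Instead we reveal the sample in small portions and regard the statistic at each stage as a new, random kernel. One portion enters linearly and produces only exponential tails. We damp the random kernel again before the next portion, so that heavier tails never build up.

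The closest result known to us is due to Borgs, Chayes, Cohn and Lovász [8]. Building on Lovász and Szegedy [9], they show that subgraph densities characterize the convergence of sparse exchangeable random graphs under uniform boundedness conditions. This corresponds to edge counts, which have degree two and $\{0,1\}$-valued kernels. Bhattacharya, Mukherjee and Mukherjee [10] compare truncated moments of Bernoulli quadratic forms. Criteria for particular limits, such as normal, Poisson and gamma laws, are given in [11–14]. Herry, Malicet and Poly [15] describe the possible limits of polynomials in variables with a fixed distribution, and Assaad [16] those of multiple Wiener integrals. Our argument compares two schemes without identifying their limits.

Several tools are borrowed. Poissonization goes back to Dynkin and Mandelbaum [17]. Our damping is a smooth version of the level-by-level truncation of Latała and Zinn [18], and the hyperbolic cosine bound is in the style of Pinelis [19]. Splitting the randomness into small portions is familiar from work on Gaussian polynomials, for example [20].

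Section 2 states the main results. Section 3 gives two applications and an example in which coupling is impossible. The proofs are in Section 4.

## 2. Consistency of general bootstrap methods

Fix $m\in\mathbb N$. A *design* $\mathcal D=(N,P,h)$ consists of a sample size $N\ge m$, a probability measure $P$ on a measurable space $S$, and kernels $h=(h_1,\dots,h_m)$. Each $h_k:S^k\to\mathbb R$ is measurable, symmetric, $P^k$-integrable and degenerate, that is, $\int h_k(y,z)P(dz)=0$ for almost all $y\in S^{k-1}$. Normalizing constants are absorbed in the kernels.

Let $X_1,X_2,\dots$ be independent with law $P$. Let $\mathcal B$ be the class of finite unions of bounded intervals $(a,b]\subset(0,\infty)$. For $B\in\mathcal B$ put
$$
U_k(B)=\sum_{\substack{i_1<\dots<i_k\\ i_1/N,\dots,i_k/N\in B}}h_k(X_{i_1},\dots,X_{i_k}),\qquad U_k=U_k((0,1]),\qquad T=\sum_{k=1}^mU_k .
$$
A single degenerate U-statistic is the case of one nonzero kernel. By Hoeffding's decomposition, every U- or V-statistic of degree $m$ with integrable summands equals its mean plus a statistic $T$.

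Write $\mu=NP$. For a symmetric kernel $a$ of degree $k$ and $0\le j\le k$, let
$$
\rho_j[a](y)=\int a(y,z)^2\,\mu^{k-j}(dz),\qquad y\in S^j,
$$
so that $\rho_k[a]=a^2$. For $s>0$ define
$$
(D_ja)(x)=a(x)\exp\Big(-s\sum_{|I|=j}\rho_j[a](x_I)\Big),\qquad a^{[s]}=D_1D_2\cdots D_k\,a. \tag{2.1}
$$
Here $I$ ranges over subsets of $\{1,\dots,k\}$ and $x_I=(x_i)_{i\in I}$. The first operation, $D_k$, damps large values of the kernel. The later ones damp smaller groups of observations that have a large effect. The kernel $a^{[s]}$ is always bounded. We write $h^{[s]}=(h_k^{[s]})_k$.

A *diagram* $H$ consists of vertices $1,\dots,v$ and a list of edges $e_1,\dots,e_r$, with repetitions allowed. Each edge is a nonempty set of at most $m$ vertices, and every vertex lies in at least two edges. Put
$$
t(H;f)=\int\prod_{i=1}^r f_{|e_i|}(x_{e_i})\,\mu^v(dx),\qquad
t_s(H;\mathcal D)=t(H;h^{[s]})=N^vE\prod_{i=1}^r h^{[s]}_{|e_i|}(X_{e_i}).
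$$

Finitely many of these numbers determine $E\varphi(T)$ to any given accuracy, uniformly over sample spaces, distributions and kernels with bounded variance.

**Theorem 2.1.** *Let $\varphi$ be bounded with Lipschitz constant one, and let $\varepsilon>0$. There are $s>0$, diagrams $H_1,\dots,H_l$ and numbers $c_0,\dots,c_l$, depending only on $m,\varphi,\varepsilon$, such that every design with $ET^2\le1$ satisfies*
$$
\Big|E\varphi(T)-c_0-\sum_{i=1}^lc_i\,t_s(H_i;\mathcal D)\Big|\le\varepsilon+C_mN^{-1/4}.
$$

Before turning to the bootstrap, we compare two nonrandom sequences $(\mathcal D_n)$ and $(\mathcal D_n')$. Their sample spaces and sample sizes may differ. We call them *equivalent* if, for all $B_1,\dots,B_l\in\mathcal B$, the bounded Lipschitz distance between the laws of $(U_{nk}(B_i))_{k,i}$ and $(U'_{nk}(B_i))_{k,i}$ tends to zero. We assume:

**(A1)** $N_n\to\infty$, and $(U_{nk})_n$ is uniformly integrable for $k=1,\dots,m$.

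**Remark 1.** The second part of (A1) is the same as uniform integrability of $(T_n)$. Indeed, for $0\le p\le1$ the sum $\sum_kp^kU_k$ is an average of conditional expectations of $T$, and each $U_k$ is a fixed linear combination of $m$ such sums. Thus a bound on $E|T_n|^{1+\delta}$ suffices, and variances may be infinite.

**Theorem 2.2.** *Suppose that both sequences satisfy (A1). They are equivalent if and only if*
$$
t_s(H;\mathcal D_n)-t_s(H;\mathcal D_n')\longrightarrow0 \tag{2.2}
$$
*for every connected diagram $H$ and every $s\in\{1,\frac12,\frac13,\dots\}$.*

A *general bootstrap method* is a sequence of data-dependent designs $\mathcal D_n^*=(N_n^*,P_n^*,h_n^*)$ with nonrandom sizes $N_n^*$. We assume that the quantities below are measurable functions of the data, and write $E^*$ and $\Pr^*$ for conditional expectation and probability.

**(A1\*)** $N_n^*\to\infty$ and, for all $k$ and $\varepsilon>0$,
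$$
\lim_{c\to\infty}\limsup_{n\to\infty}\Pr\big(E^*|U_{nk}^*|1\{|U_{nk}^*|>c\}>\varepsilon\big)=0 .
$$

We call the method *jointly consistent* if the distances in the definition of equivalence, taken between $\mathcal D_n$ and $\mathcal D_n^*$, tend to zero in probability.

**Theorem 2.3.** *Suppose that (A1) and (A1\*) hold. The bootstrap is jointly consistent if and only if*
$$
t_s(H;\mathcal D_n^*)-t_s(H;\mathcal D_n)\stackrel{P}{\longrightarrow}0
$$
*for every connected diagram $H$ and every $s\in\{1,\frac12,\frac13,\dots\}$. If this holds and every weak limit point of the laws of $T_n$ is continuous, then*
$$
\sup_x\big|{\Pr}^*(T_n^*\le x)-\Pr(T_n\le x)\big|\stackrel{P}{\longrightarrow}0 .
$$

For a model-based method, $\mathcal D_n=\mathcal D_n(\theta)$ and $\mathcal D_n^*=\mathcal D_n(\hat\theta_n)$. The diagram condition then holds for every consistent estimator if, for each $H$ and $s$, the functions $t_s(H;\mathcal D_n(\cdot))$ are equicontinuous at $\theta$. For uncentred U- and V-statistics, the mean must be reproduced as well.

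**Remark 2.** Necessity concerns joint consistency, with sets $B$ that may extend beyond $(0,1]$. It fails for the law of $T_n$ alone. For example, $\chi^2_1-1$ is the limit for the kernel $2xy/N$ with standard normal observations. It is also the exact law of a sum of $N$ centred gamma variables.

Damping can be omitted under the following condition on the first sequence.

**(A2)** There is $L<\infty$ such that $\limsup_n\int\rho_j[h_{nk}]^p\,d\mu_n^j\le L^p$ for all $p\in\mathbb N$, $1\le k\le m$ and $0\le j\le k$.

**Theorem 2.4.** *Suppose that $N_n,N_n'\to\infty$, that all kernels have finite moments of every order, and that $(\mathcal D_n)$ satisfies (A2). For any fixed $\delta>0$, the following statements are equivalent.*

*(a) Every mixed moment of the variables $U_k(B)$, with $k\le m$, $B\in\mathcal B$ and $B\subset(0,\delta]$, differs between the two designs by $o(1)$.*

*(b) $t(H;h_n)-t(H;h_n')\to0$ for every connected diagram $H$.*

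*Each of them implies that the two sequences of designs are equivalent.*

**Remark 3.** Thus moments from an arbitrarily small fraction of the sample determine the asymptotic law for the full sample. This covers $h_1(x)=3xN^{-1/2}$ and $h_3(x,y,z)=6xyzN^{-3/2}$ with random signs as observations, where $T_n$ converges to the cube of a normal variable. Some growth condition is needed even for $m=1$, as is seen from compound Poisson laws with different jump distributions that have the same moments.

## 3. Applications

### 3.1. The Lindeberg case and general symmetric statistics

When no small group of observations matters, most diagrams disappear.

**Corollary 3.1.** *Suppose that both sequences satisfy $N_n\to\infty$, $\sup_nET_n^2<\infty$ and*
$$
\int\rho_j[h_{nk}]\,1\{\rho_j[h_{nk}]>\varepsilon\}\,d\mu_n^j\to0\qquad(\varepsilon>0,\ 1\le j\le k\le m). \tag{3.1}
$$
*They are equivalent if and only if $t(H;h_n)-t(H;h_n')\to0$ for every connected diagram in which each vertex lies in exactly two edges.*

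For a single kernel of degree two, these diagrams are the cycles. Their integrals are the power sums $\sum_\nu\lambda_\nu^p$, $p\ge2$, of the eigenvalues of the kernel on $L^2(\mu)$. This is the regime of [3].

The sufficient condition extends to statistics of unbounded degree, including statistics that contain estimated parameters.

**Corollary 3.2.** *Let $T_n$ and $T_n'$ be centred, square integrable, symmetric statistics of i.i.d. samples of size $n$. Suppose that resampling one observation changes each of them by $O(1/n)$ in mean square. If their Hoeffding kernels satisfy (2.2) for every $m$, then the bounded Lipschitz distance between their laws tends to zero.*

### 3.2. Consistency without a coupling

Let $X=(\xi,\Theta)$ have independent components, where $|\xi|\le1$, $NE\xi^2\le1$, and $\Theta$ is uniform on $\{-1,1\}^d$. Consider the single degenerate kernel
$$
h_m(X_e)=\Big(\prod_{i\in e}\xi_i\Big)\sin G_e,\qquad G_e=d^{-1/2}\sum_{l=1}^d\prod_{i\in e}\Theta_{il}.
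$$
Condition (A2) holds with $L=1$. If all edges of $H$ have size $m$, and $\deg b$ is the number of edges containing the vertex $b$, then
$$
t(H;h)=\prod_{b=1}^v\big(NE\xi^{\deg b}\big)\cdot E\prod_{i=1}^r\sin G_{e_i}.
$$
As $d\to\infty$, the $G_e$ for distinct sets $e$ converge to independent standard normal variables. By Theorem 2.4, two such sequences are equivalent whenever $N,N',d,d'\to\infty$ and $NE\xi^p-N'E\xi'^p\to0$ for all $p\ge2$. The dimension $d'$ may grow arbitrarily slowly.

Now take $m=2$ and $N'=N$, and let $\xi,\xi'$ be Bernoulli variables with mean $1/N$. The fourth power of the operator norm of $h_2$ is at most the integral of the four-cycle, which tends to zero. The operator $h_2'$ has rank at most $2^{d'}$, and hence trace norm at most $2^{d'/2}$. These norms do not change when both kernels are lifted to a coupling of $X$ and $X'$. If $d'$ grows slowly enough, their inner product therefore tends to zero. Consequently
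$$
E(T_n-T_n')^2\to E\sin^2G>0,\qquad G\sim\mathcal N(0,1),
$$
for every coupling by i.i.d. pairs $(X_i,X_i')$. The two schemes are equivalent, but the coupling of [2,3] cannot show it.

## 4. Proofs

### 4.1. Bounds for diagram integrals

In this section $(S,\mu)$ is any finite measure space. Constants $C$ never depend on it.

A *system* is a family $f=(f_0,\dots,f_m)$ of symmetric measurable kernels, not necessarily degenerate, with $f_0\in\mathbb R$. For a design, $h_0=0$. A single kernel is regarded as a system with one nonzero component. We now allow empty edges, each contributing a factor $f_0$, and the empty diagram, whose integral is $1$.

We view $f$ as a function on the disjoint union of $S^0,\dots,S^m$, with measure $\lambda=\sum_k\mu^k/k!$. Let $\|\cdot\|$ be the norm of $L^2(\lambda)$. For $y\in S^j$ and $x\in S^k$ put
$$
\rho_f(y)=\|f(y,\cdot)\|^2=\sum_{k\ge j}\frac{\rho_j[f_k](y)}{(k-j)!},\qquad u_f=\sqrt{\rho_f},\qquad R_f(x)=\max_{I\subset\{1,\dots,k\}}u_f(x_I).
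$$
For symmetric $w\ge0$, counting subsets gives
$$
\int f(x)^2\sum_Iw(x_I)\,\lambda(dx)=\int\rho_f\,w\,d\lambda,\qquad\text{and so}\qquad\int\rho_f\,d\lambda\le2^m\|f\|^2. \tag{4.1}
$$
Let $\mathcal R_L$ be the class of systems, over all finite measure spaces, with $\rho_f\le L$ everywhere. Such systems are bounded and satisfy $\|f\|^2\le L$. For every $f$, the system $f1\{R_f\le l\}$ lies in $\mathcal R_{l^2}$.

**Lemma 4.1.** *Let $H$ have $r\ge1$ edges.*

*(i) If $g_i$ is a kernel of degree $|e_i|$ and $g_2,\dots,g_r\in\mathcal R_L$, then*
$$
\int\prod_i|g_i(x_{e_i})|\,d\mu^v\le C_HL^{(r-1)/2}\|g_1\|.
$$
*In particular, $t(H;\cdot)$ is bounded and Lipschitz on $\mathcal R_L$.*

*(ii) If $\|f\|<\infty$ and $w\ge0$ is measurable, then*
$$
\int\prod_i|f(x_{e_i})|\;w\big(\max_iR_f(x_{e_i})\big)\,d\mu^v\le C_H\Big(\int u_f^2(1+u_f)^{2r}w(u_f)^2\,d\lambda\Big)^{1/2}.
$$

**Proof.** (i) Let $F_i$ be the product $|g_1\cdots g_i|$, integrated over those of its variables that occur in no later edge. Then $F_1=|g_1|$, and $F_r$ is the integral to be bounded. A vertex that occurs for the last time in $e_i$ has occurred before. Therefore
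$$
F_i(x,y,z)=\int F_{i-1}(x,z,\omega)\,|g_i(y,z,\omega)|\,d\omega ,
$$
where $y$ lists the new variables and $z$ the shared variables that occur again later. Apply the Cauchy–Schwarz inequality in $\omega$ and integrate over $y$ first. This gives
$$
\|F_i\|_2^2\le\|F_{i-1}\|_2^2\,\sup_z\rho_{|z|}[g_i](z)\le m!\,L\,\|F_{i-1}\|_2^2, \tag{4.2}
$$
and the bound follows. For the Lipschitz property, exchange one factor at a time.

(ii) Split the integral according to an edge attaining the maximum and the interval $[l-1,l)$ containing it. That edge carries $g_l=|f|\,w(R_f)1\{l-1\le R_f<l\}$. The other factors are at most $|f|1\{R_f\le l\}$. By (i), the integral is at most
$$
C\sum_ll^{r-1}\|g_l\|\le C\Big(\sum_ll^{2r}\|g_l\|^2\Big)^{1/2}\le C\,\|f\,(1+R_f)^r\,w(R_f)\|.
$$
Since $R_f(x)$ is one of the numbers $u_f(x_I)$, (4.1) completes the proof. □

Call a functional *diagrammatic* if, on each $\mathcal R_L$, it is a uniform limit of finite linear combinations of the $t(H;\cdot)$. If two sequences in $\mathcal R_L$ have asymptotically equal diagram integrals, then every diagrammatic functional takes asymptotically equal values on them.

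We shall use the following observation. Multiplying a diagram integrand by $\rho_{|I|}[f_k](x_I)$ gives another diagram integral, with $k-|I|$ new vertices and one new double edge. Hence inserting a polynomial in such factors gives a linear combination of diagram integrals. Likewise, $\int\rho_f^p\,d\lambda$ is such a combination for each $p\in\mathbb N$.

**Lemma 4.2.** *The functional $f\mapsto t(H;f^{[s]})$ is diagrammatic.*

**Proof.** Let $D_j$ act on all components of degree at least $j$. It maps $\mathcal R_L$ into itself. Approximate $e^{-s\rho}$ uniformly on $[0,m!L]$ by polynomials. The observation above and Lemma 4.1(i) show that $t(H;D_jf)$ is diagrammatic for every $H$. Hence composition with $D_j$ preserves diagrammatic functionals. Apply this $m$ times. □

### 4.2. The law of a multiple Poisson integral

Let $\eta$ be a Poisson process with intensity $\mu$. A tilde denotes compensation, so $\tilde\eta=\eta-\mu$. For integrable $a$ of degree $k$, let
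$$
I_k(a)=\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}\sum_{x_A}\int a(x)\,\mu^{k-|A|}(dx_{A^c}),
$$
where $x_A$ runs over tuples of distinct points of $\eta$, counted with multiplicity. Put $I(f)=\sum_kI_k(f_k)/k!$.

We use two standard facts [21, Chapter 12]. First, $EI(f)^2=\|f\|^2$. Second, for bounded functions $a_i$,
$$
E\prod_{i=1}^p\int a_i\,d\tilde\eta=\sum_{\mathcal P}\prod_{A\in\mathcal P}\int\prod_{i\in A}a_i\,d\mu, \tag{4.3}
$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,p\}$ without singletons. This is an identity between finite signed measures on $S^p$, so it extends to bounded functions of $p$ variables.

The next proposition is the main step of the paper.

**Proposition 4.1.** *For bounded Lipschitz $\varphi$, the functional $f\mapsto E\varphi(I(f))$ is diagrammatic.*

**Proof.** *Step 1: small portions.* Colour the points of $\eta$ independently and uniformly with $K$ colours. This gives independent Poisson processes $\eta_1,\dots,\eta_K$ with intensity $\mu/K$. With $f_{m+1}=0$, put
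$$
(\Phi_if)(x)=f(x)+\int f(x,z)\,\tilde\eta_i(dz).
$$
Then
$$
(\Phi_K\cdots\Phi_1f)_0=\sum_k\sum_{i_1<\dots<i_k}\int f_k\,d\tilde\eta_{i_1}\cdots d\tilde\eta_{i_k}.
$$
This is the integral $I$, on the coloured space, of $f$ times the indicator that all colours differ. Its mean square distance from $I(f)$ is therefore at most $m^2\|f\|^2/K$. So it suffices to fix $K$ and prove that the functionals
$$
\Psi_i(f)=E\varphi\big((\Phi_i\cdots\Phi_1f)_0\big),\qquad0\le i\le K,
$$
are diagrammatic. They are Lipschitz for $\|\cdot\|$, because $E\|\Phi_if\|^2\le(1+m/K)\|f\|^2$.

For $\Psi_0(f)=\varphi(f_0)$, use the Weierstrass theorem. Suppose now that $\Psi_i$ is diagrammatic. Let $f\in\mathcal R_L$, $g=\Phi_1f$ and $u=u_g$. Then $\Psi_{i+1}(f)=E\Psi_i(g)$.

*Step 2: an exponential bound.* We claim that, for every $a>0$,
$$
E\int u^2e^{au}\,d\lambda\le C(a,L,m). \tag{4.4}
$$
Fix $y$ and put $\phi_z=f(y,z,\cdot)\in L^2(\lambda)$. Then $\|\phi_z\|^2\le L$ and $\int\|\phi_z\|^2\mu(dz)\le m\rho_f(y)$. Also $u(y)\le u_f(y)+\|Y\|$, where $Y=\int\phi_z\,\tilde\eta_1(dz)$.

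Let $Y_t$ be the same integral for a process of intensity $t\mu/K$, and let $c(x)=\cosh(b\|x\|)$ with $b=a+1$. The Hessian of $c$ has norm at most $b^2c(x)$, and $c(x+x')\le c(x)e^{b\|x'\|}$. Hence
$$
\frac d{dt}Ec(Y_t)=\frac1K\int E\big[c(Y_t+\phi_z)-c(Y_t)-c'(Y_t)\phi_z\big]\mu(dz)\le C\rho_f(y)\,Ec(Y_t).
$$
Since $\rho_f\le L$, Gronwall's inequality gives $E\cosh(b\|Y\|)-1\le C\rho_f(y)$. As $x^2e^{ax}\le C(\cosh bx-1)$ for $x\ge0$, we obtain $Eu(y)^2e^{au(y)}\le C\rho_f(y)$. Integrating and using (4.1) proves (4.4).

*Step 3: renewed damping.* For $M\ge1$ let $\chi(x)=\sin(x/M)/(x/M)$, and put
$$
g^\circ(x)=g(x)\prod_I\chi(u(x_I)).
$$
Since $|\chi|\le1$ and $|x\chi(x)|\le M$, we have $g^\circ\in\mathcal R_{M^2}$ for every outcome. Since $|1-\chi(x)|\le x/M$, (4.1) and (4.4) give
$$
E\|g-g^\circ\|^2\le2^mM^{-2}E\int u^4\,d\lambda\le CM^{-2}.
$$
Thus $E\Psi_i(g^\circ)$ approximates $\Psi_{i+1}(f)$ uniformly on $\mathcal R_L$ as $M\to\infty$. For fixed $M$, apply the induction hypothesis on $\mathcal R_{M^2}$. It remains to approximate $Et(H;g^\circ)$ for a fixed diagram $H$ with $r$ edges.

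*Step 4: expansion.* Let $\chi_q$ consist of the first $q$ nonzero terms of the power series of $\chi$. It is a polynomial in $x^2$, and for $x\ge0$,
$$
|\chi_q(x)|\le e^x,\qquad|\chi(x)-\chi_q(x)|\le e^x/q .
$$
Replace $\chi$ by $\chi_q$ throughout $t(H;g^\circ)$. There are at most $r2^m$ such factors. By Lemma 4.1(ii) with $w(x)=\exp(r2^mx)$, and by (4.4), the expected absolute error is at most $C/q$, uniformly on $\mathcal R_L$.

After the replacement we have a linear combination of integrals $t(H';g)$, because $u^2=\rho_g$. Finally, insert $g=\Phi_1f$ into $Et(H';g)$ and apply (4.3) to $\eta_1$. Each block of a partition adds a factor $1/K$ and a new vertex lying in at least two edges. So $Et(H';g)$ is a finite linear combination of diagram integrals of $f$, with coefficients independent of $f$ and $\mu$. □

### 4.3. Properties of the damping

For a function $a$ of $k$ variables, define
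$$
Q(a)=\Big(\int a^2\,d\eta^1\cdots d\eta^k\Big)^{1/2},\qquad|a|_*=EQ(a),
$$
where $\eta^1,\dots,\eta^k$ are independent Poisson processes with intensity $\mu$. Note that $EQ(a)^2=\int a^2d\mu^k$. From now on all systems have $f_0=0$.

**Lemma 4.3.** *Let $a_n$ be kernels of degree $k$ such that $(Q(a_n))$ is tight.*

*(i) For each $s$ there is $L$ such that $a_n^{[s]}\in\mathcal R_L$ for all $n$.*

*(ii) $Q(a_n-a_n^{[s]})\to0$ in probability as $s\to0$, uniformly in $n$.*

*(iii) If $Q(a_n-b_n)\to0$ in probability, then $\|a_n^{[s]}-b_n^{[s]}\|\to0$ for each $s$.*

**Proof.** For a kernel $a$, let $V_j(a)$ be the maximum of $\rho_j[a]$ over the tuples of points in $\eta^1\times\dots\times\eta^j$. An empty maximum is zero, and $V_0(a)=\rho_0[a]$. If $\rho_i[a]\le L$ for all $i>j$, then
$$
\Pr(V_j(a)\ge\gamma)\le4(1+2^kL/\gamma)\Pr(Q(a)^2\ge\gamma/2),\qquad\gamma>0. \tag{4.5}
$$
Indeed, $Z_y=\int a(y,\cdot)^2\,d\eta^{j+1}\cdots d\eta^k$ has mean $\rho=\rho_j[a](y)$, and
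$$
EZ_y^2=\sum_{A\subset\{j+1,\dots,k\}}\int\rho_{j+|A|}[a](y,\cdot)^2\,d\mu^{|A|}\le\rho^2+2^kL\rho .
$$
The Paley–Zygmund inequality gives $\Pr(Z_y\ge\rho/2)\ge[4(1+2^kL/\rho)]^{-1}$ when $\rho>0$. Condition on $\eta^1,\dots,\eta^j$, choose a maximizing $y$, and use $Q(a)^2\ge Z_y$. This proves (4.5).

Write $a^{(j)}=D_{j+1}\cdots D_ka$, so that $a^{(k)}=a$ and $a^{(0)}=a^{[s]}$. We have $|a^{(j)}|\le|a|$. Since $\rho e^{-2s\rho}\le1/s$, we also have $\rho_i[a^{(j)}]\le1/s$ for $i>j$.

(i) Only $\gamma=\rho_0[a_n^{[s]}]$ remains to be bounded. If $\gamma\ge1/s$, then (4.5) with $j=0$ gives $1\le C\Pr(Q(a_n)^2\ge\gamma/2)$. Tightness bounds $\gamma$.

(ii) By (4.5),
$$
\Pr\big(sV_j(a_n^{(j)})\ge\delta\big)\le C(1+1/\delta)\Pr\big(Q(a_n)^2\ge\delta/(2s)\big).
$$
For fixed $\delta>0$ this tends to zero with $s$, uniformly in $n$. The same holds for any other choice of $j$ of the $k$ processes. Outside these events, $Q(a_n-a_n^{[s]})\le2^k\delta\,Q(a_n)$. Now let $\delta\to0$.

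(iii) Put $d_j=a_n^{(j)}-b_n^{(j)}$, and suppose that $Q(d_j)\to0$ in probability. This holds for $j=k$. By (4.5) with $L=4/s$, also $V_j(d_j)\to0$ in probability. The function $e^{-sx^2}$ is Lipschitz, and
$$
\big|\rho_j[a_n^{(j)}]^{1/2}-\rho_j[b_n^{(j)}]^{1/2}\big|\le\rho_j[d_j]^{1/2}.
$$
So the two damping factors at level $j$ differ by $o_P(1)$, uniformly over the sampled tuples. Hence $Q(d_{j-1})\le Q(d_j)+o_P(1)Q(a_n)\to0$ in probability. Descending to $j=0$ gives $\rho_0[d_0]=V_0(d_0)\to0$. □

Parts (i) and (iii), together with Lemma 4.1(i), give the following continuity property.

**(C)** If $Q(f_{nk})$ is tight and $Q(f_{nk}-g_{nk})\to0$ in probability for all $k$, then $t(H;f_n^{[s]})-t(H;g_n^{[s]})\to0$ for all $H$ and $s$.

**Lemma 4.4.** *Let $f_n,f_n'$ be systems with absolutely convergent diagram integrals such that $t(H;f_n)-t(H;f_n')\to0$ for all $H$. Suppose that $\limsup_n\int\rho_{f_n}^p\,d\lambda_n\le L^p$ for some $L>0$ and all $p\in\mathbb N$. Then $t(H;f_n^{[s]})-t(H;f_n'^{[s]})\to0$ for all $H$ and $s$.*

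**Proof.** The moment bound also holds for $f_n'$, since it concerns linear combinations of diagram integrals. For either sequence and any $q>p$,
$$
\limsup_n\int\rho^p1\{\rho>2L\}\,d\lambda\le(2L)^{p-q}L^q .
$$
Letting $q\to\infty$ shows that the left side is zero.

Put $\bar f_n=f_n1\{R_{f_n}^2\le2L\}\in\mathcal R_{2L}$. By (4.1), $\|f_n-\bar f_n\|\to0$. By Lemma 4.1(ii) with $w(x)=1\{x^2>2L\}$, we have $t(H;f_n)-t(H;\bar f_n)\to0$. The same holds for $f_n'$. Apply Lemma 4.2 to $\bar f_n$ and $\bar f_n'$, and then use (C). □

### 4.4. Reduction to Poisson integrals

We need some bounds in $L^1$. If the intensity of $\eta^i$ is multiplied by $t_i$, then $EQ(a)$ is multiplied by at most $\prod_i\lceil t_i\rceil$. This follows from superposition and the subadditivity of the square root.

Let $\eta^i_b$, for $i\le k$ and $b\le M_i$, be independent Poisson processes with intensity $\mu/K$. For integrable $a$,
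$$
E\Big[\sum_{b_1,\dots,b_k}\Big(\int a\,d\tilde\eta^1_{b_1}\cdots d\tilde\eta^k_{b_k}\Big)^2\Big]^{1/2}\le|a|_*\prod_i\lceil2M_i/K\rceil . \tag{4.6}
$$
To see this, use Jensen's inequality to replace each $\tilde\eta$ by $\eta-\eta'$, where $\eta'$ is an independent copy. The difference is a process of twice the intensity with independent random signs. Averaging over the signs under the square root gives (4.6).

Colouring $\eta$ with $k$ colours shows that $I_k(a)=k^kE(\int a\,d\tilde\eta_1\cdots d\tilde\eta_k\mid\eta)$. Hence
$$
E|I_k(a)|\le(2k)^k|a|_* . \tag{4.7}
$$

Finally, let $\pi a$ be the degenerate kernel obtained by centring each argument of $a$ under $P$. Then $\|\pi a\|\le\|a\|$ and $|\pi a|_*\le2^k|a|_*$. The second bound holds because averaging over argument $i$ does not increase $|\cdot|_*$. This is Jensen's inequality, conditionally on the number of points of $\eta^i$ and on the other processes.

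For a design, let $\tau_1<\tau_2<\cdots$ be the points of an independent Poisson process of rate $N$. Define $\hat U_k(B)$ like $U_k(B)$, with $\tau_i$ in place of $i/N$. Suppose that $B\subset(0,\kappa]$ with $\kappa\in\mathbb N$. The pairs $(X_i,\tau_i)$ with $\tau_i\le\kappa$ form a Poisson process on $S\times(0,\kappa]$, and degeneracy gives
$$
\hat U_k(B)=I_k(h_k\otimes1_B^{\otimes k})/k! . \tag{4.8}
$$

**Lemma 4.5.** *If $(U_{nk})_n$ is uniformly integrable, then*
$$
\sup_n|h_{nk}|_*<\infty,\qquad\lim_{s\to0}\sup_n|h_{nk}-h_{nk}^{[s]}|_*=0. \tag{4.9}
$$
*If also $N_n\to\infty$, then $E|U_{nk}(B)-\hat U_{nk}(B)|\to0$ for each $B\in\mathcal B$.*

**Proof.** We omit $n$. Take disjoint sets $A_1,\dots,A_k\subset\{1,\dots,N\}$ of size $q=\lfloor N/k\rfloor$, and let $W$ be the sum of $h_k$ over $A_1\times\dots\times A_k$. By inclusion–exclusion and degeneracy, $W$ is a signed sum of $2^k$ conditional expectations of $U_k$. It is therefore uniformly integrable.

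Attach independent random signs to the observations. Let $W_\epsilon$ be the same sum with each term multiplied by the product of its signs. Given the signs, $W_\epsilon$ is a signed sum of $2^k$ conditional expectations of $W$, so it too is uniformly integrable.

Let $Q'$ be the square root of the sum of $h_k^2$ over $A_1\times\dots\times A_k$. Bonami's inequality [22, Section 9.1] states that $EZ^4\le9^k(EZ^2)^2$ for a polynomial $Z$ of degree $k$ in random signs. With Hölder's inequality it gives $Q'\le3^kE(|W_\epsilon|\mid X)$. Thus $Q'$ is uniformly integrable.

Let $M_i$ be the number of points of $\eta^i$. Then $Q(h_k)$ is bounded by a sum of $\prod_i\lceil M_i/q\rceil$ variables, each distributed as $Q'$ and independent of the $M_i$. The number of terms has bounded second moment, so $Q(h_k)$ is uniformly integrable. Since $Q(h_k-h_k^{[s]})\le Q(h_k)$, Lemma 4.3(ii) proves (4.9).

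For the last assertion write $h_k=g+b$, with $g=\pi h_k^{[s]}$ and $b=\pi(h_k-h_k^{[s]})$. Let $A$ and $\hat A$ be the index sets used in $U_k(B)$ and $\hat U_k(B)$. For the kernel $g$, orthogonality gives
$$
E\big(U_k(B)-\hat U_k(B)\big)^2\le E\big[|A\triangle\hat A|\,|A\cup\hat A|^{k-1}\big]\int g^2dP^k\le C_BN^{-1/2}\|g\|^2. \tag{4.10}
$$
For fixed $s$ this tends to zero, by Lemma 4.3(i).

For the kernel $b$, (4.7) and (4.8) give $E|\hat U_k(B)|\le C_\kappa|b|_*$. The event $\{\tau_{\kappa N}\le\kappa\}$ has probability at least $1/2$. On this event, $U_k(B)$ is a conditional expectation of $\hat U_k((0,\kappa])$. Hence also $E|U_k(B)|\le C_\kappa|b|_*$. Let $n\to\infty$ and then $s\to0$. □

### 4.5. Proofs of the main results

**Proof of Theorem 2.1.** The designs with $ET^2\le1$ satisfy $\|h\|^2\le C_m$, and their $U_k$ form a uniformly integrable family. By (4.10), applied to $h_k$ itself, $T$ can be replaced by $I(h)$ with an $L^1$ error of at most $C_mN^{-1/4}$.

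Relation (4.9) holds along every sequence of these designs, and hence uniformly over them. By (4.7), one value of $s$ gives $E|I(h)-I(h^{[s]})|\le\varepsilon/2$ for all of them. All the systems $h^{[s]}$ lie in one class $\mathcal R_L$, with $L$ depending only on $m$ and $s$. Apply Proposition 4.1. Diagrams with an empty edge contribute zero. □

**Proof of Theorem 2.2.** *Sufficiency.* Diagram integrals factor over connected components. For fixed $s$ they are bounded, by Lemmas 4.5, 4.3(i) and 4.1(i). So (2.2) holds for all diagrams.

Consider a linear combination $Z_n=\sum_{k,i}c_{ki}U_{nk}(B_i)$ with all $B_i\subset(0,\kappa]$. On $S\times(0,\kappa]$ define
$$
f_{nk}=h_{nk}^{[s]}\otimes c_k,\qquad c_k=\sum_ic_{ki}1_{B_i}^{\otimes k}.
$$
By Lemma 4.5, (4.7) and (4.8),
$$
\lim_{s\to0}\limsup_nE|Z_n-I(f_n)|=0 .
$$
The same holds for the second sequence.

For fixed $s$, the systems $f_n$ and $f_n'$ lie in a common class $\mathcal R_L$. Moreover $t(H;f_n)=t_s(H;\mathcal D_n)\,t(H;c)$, where the last factor is taken with respect to Lebesgue measure. Proposition 4.1 with $\varphi=\cos$ and $\varphi=\sin$, followed by $s\to0$, gives $Ee^{iZ_n}-Ee^{iZ_n'}\to0$. Both sequences of random vectors are bounded in $L^1$, so they are equivalent by Lévy's continuity theorem.

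*Necessity.* We treat blocks of observations as new observations. Fix $K\in\mathbb N$. Equip the space of finite point configurations in $S$ with $K$ times the law of a Poisson process of intensity $\mu/K$. On this space define the system
$$
(\Gamma_Kf)_k(\eta_1,\dots,\eta_k)=\int f_k\,d\tilde\eta_1\cdots d\tilde\eta_k .
$$
Applying (4.6) with independent Poisson numbers $M_i$ of mean $K$ gives
$$
|(\Gamma_Kf)_k|_*\le3^k|f_k|_* . \tag{4.11}
$$

We first show that, under (A1),
$$
\lim_{K\to\infty}\sup_n\big|t(H;(\Gamma_Kh_n)^{[s]})-t(H;h_n^{[s]})\big|=0. \tag{4.12}
$$
Put $g_n=h_n^{[\sigma]}$. By (4.9), (4.11) and (C), replacing $h_n$ by $g_n$ changes both terms by amounts that tend to zero with $\sigma$. This is uniform in $n$ and $K$, since (C) applies along arbitrary sequences.

For fixed $\sigma$, all $g_n$ lie in one class $\mathcal R_L$. Evaluate $t(H';\Gamma_Kg_n)$ by applying (4.3) at each vertex of $H'$. The terms correspond to the ways of splitting vertices so that every new vertex still lies in at least two edges. Each additional vertex contributes a factor $1/K$. Lemma 4.1(i) therefore gives
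$$
t(H';\Gamma_Kg_n)=t(H';g_n)+O(1/K)
$$
for every $H'$, uniformly in $n$. Also $\int\rho_{g_n}^pd\lambda_n\le(2^mL)^p$. Lemma 4.4, applied along arbitrary sequences $(n_i,K_i)$ with $K_i\to\infty$, proves (4.12) for $g_n$. Letting $\sigma\to0$ proves it for $h_n$.

Now suppose that the two sequences are equivalent. Fix $K$, and put $G_n=\Gamma_Kh_n$ and $G_n'=\Gamma_Kh_n'$. Let $\eta_b$ consist of the $X_i$ with $\tau_i\in J_b=((b-1)/K,b/K]$. For a set $e$ of $k$ distinct indices, degeneracy and inclusion–exclusion give
$$
G_{nk}((\eta_b)_{b\in e})=\sum_{A\subset e}(-1)^{k-|A|}\,\hat U_{nk}\Big(\bigcup_{b\in A}J_b\Big)\quad\text{a.s.}
$$
By Lemma 4.5, any finite collection of these variables has asymptotically the same law for both sequences.

Let $G_{n,M}$ be $G_n$ with its values clipped to $[-M,M]$. It lies in a class $\mathcal R_L$ depending only on $m,K,M$. Each of its diagram integrals is $K^v$ times the expectation of a bounded Lipschitz function of finitely many of the variables above. Hence Lemma 4.2 gives
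$$
t(H;G_{n,M}^{[s]})-t(H;G_{n,M}'^{[s]})\to0 .
$$
By (4.6) and Markov's inequality,
$$
\Pr\big(Q((G_n-G_{n,M})_k)>0\big)\le K^k\Pr(|G_{nk}|>M)\le(2K)^k|h_{nk}|_*/M .
$$
So (C) allows us to remove the clipping as $M\to\infty$, uniformly in $n$. Thus $t(H;G_n^{[s]})-t(H;G_n'^{[s]})\to0$ for each $K$. Together with (4.12), this proves (2.2). Only sets with rational endpoints were used. □

**Proof of Theorem 2.3.** In each direction, the proof of Theorem 2.2 uses only countably many hypotheses. Write their bootstrap versions as $\Delta_{ni}\to0$ in probability, $i\in\mathbb N$, with $\Delta_{ni}\ge0$. Suppose that a distance or absolute difference $\Delta_n$ in the conclusion satisfies $\Pr(\Delta_n>\varepsilon)>\varepsilon$ along a subsequence.

By (A1\*), there are $c_i$ such that the events
$$
F_{ni}=\Big\{\max_kE^*|U_{nk}^*|1\{|U_{nk}^*|>c_i\}>1/i\Big\}
$$
satisfy $\limsup_n\Pr(F_{ni})<\varepsilon2^{-i-1}$. Let $l_n\to\infty$ slowly enough. For large $n$, with probability greater than $1-\varepsilon$, we have for all $i\le l_n$ that $F_{ni}$ does not occur and $\Delta_{ni}\le1/l_n$.

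For each large $n$ in the subsequence, choose an outcome with these properties and with $\Delta_n>\varepsilon$. The resulting nonrandom designs satisfy (A1) and contradict Theorem 2.2. The last assertion follows from Pólya's theorem along subsequences. □

**Proof of Theorem 2.4.** Condition (A2) gives $\limsup_n\int\rho_{h_n}^pd\lambda_n\le(C_mL)^p$. By Lemma 4.1(ii), each sequence $t(H;h_n)$ is bounded. Hence (b) extends to all diagrams.

Assume (b). Both sequences then have bounded variances, so (A1) holds. Lemma 4.4 and Theorem 2.2 give equivalence. To obtain (a), expand a mixed moment according to the coincidences between indices. Terms in which an index occurs once vanish by degeneracy. The moment is therefore a finite sum $\sum_H\gamma_H(N)\,t(H;h)$, where the coefficients $\gamma_H(N)$ converge as $N\to\infty$. This proves (a). The same expansion shows that the moments for $\mathcal D_n$ are bounded.

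Conversely, assume (a), and let $H$ have $v$ vertices and $r$ edges. Take disjoint intervals $B_1,\dots,B_v\subset(0,\delta]$ of lengths $x_b\le\delta/v$, and let $B_b$ contain $q_b$ of the points $i/N$. Let $W_e$ be the sum of $h_{|e|}$ over tuples with one index from each $B_b$, $b\in e$. By inclusion–exclusion it is a linear combination of the variables in (a). Grouping terms by the number $d_b$ of distinct indices from $B_b$ gives
$$
E\prod_{i=1}^rW_{e_i}=\sum_{d\in\{1,\dots,r\}^v}\alpha_d\prod_{b=1}^v\frac{q_b(q_b-1)\cdots(q_b-d_b+1)}{N^{d_b}} .
$$
The $\alpha_d$ do not depend on the intervals, and $\alpha_{(1,\dots,1)}=t(H;h)$.

Let each $x_b$ run through $r$ distinct positive values. The matrix of this linear system converges, for both sequences, to the same invertible tensor product of Vandermonde matrices. The left sides are bounded and asymptotically equal. So are the solutions, which proves (b). □

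**Proof of Corollary 3.1.** Choose $\varepsilon_n\to0$ so slowly that (3.1) holds with $\varepsilon=\varepsilon_n$. Obtain $g_{nk}$ from $h_{nk}$ by setting it to zero whenever $\rho_{|I|}[h_{nk}](x_I)>\varepsilon_n$ for some $I\ne\emptyset$. Then $\|h_n-g_n\|\to0$, and $\rho_j[g_{nk}]\le\varepsilon_n$ for $j\ge1$. In particular $|g_n-g_n^{[s]}|\le2^ms\varepsilon_n|g_n|$. By (C) and Lemma 4.1(i),
$$
t_s(H;\mathcal D_n)=t(H;g_n)+o(1).
$$
If some vertex lies in three or more edges, then $z$ is nonempty at some step of (4.2), and $t(H;g_n)\to0$. Otherwise $z$ is always empty, and (4.2) bounds the diagram integral by a product of $L^2$ norms. In that case $t(H;g_n)=t(H;h_n)+o(1)$. Apply Theorem 2.2. □

**Proof of Corollary 3.2.** Let $\check T_n$ be $T_n$ with one observation resampled. Orthogonality of the Hoeffding components gives
$$
\tfrac n2E(T_n-\check T_n)^2=\sum_kk\,EU_{nk}^2 .
$$
Hence (A1) holds for every $m$, and the components of degree above $m$ have total variance at most $C/m$. The same is true of $T_n'$. Apply Theorem 2.2 and let $m\to\infty$. □

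## References

[1] P.J. Bickel, D.A. Freedman, Some asymptotic theory for the bootstrap, Ann. Statist. 9 (1981) 1196–1217.

[2] H. Dehling, T. Mikosch, Random quadratic forms and the bootstrap for U-statistics, J. Multivariate Anal. 51 (1994) 392–413.

[3] A. Leucht, M.H. Neumann, Consistency of general bootstrap methods for degenerate U-type and V-type statistics, J. Multivariate Anal. 100 (2009) 1622–1633.

[4] M.A. Arcones, E. Giné, On the bootstrap of U and V statistics, Ann. Statist. 20 (1992) 655–674.

[5] E. Barthel, C. Jentsch, Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency, arXiv:2612.39910.

[6] B.V. Gnedenko, A.N. Kolmogorov, Limit Distributions for Sums of Independent Random Variables, Addison-Wesley, 1954.

[7] C. Berg, The cube of a normal distribution is indeterminate, Ann. Probab. 16 (1988) 910–913.

[8] C. Borgs, J.T. Chayes, H. Cohn, L.M. Lovász, Identifiability for graphexes and the weak kernel metric, in: Building Bridges II, Springer, 2019.

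[9] L. Lovász, B. Szegedy, Limits of dense graph sequences, J. Combin. Theory Ser. B 96 (2006) 933–957.

[10] B.B. Bhattacharya, S. Mukherjee, S. Mukherjee, Asymptotic distribution of Bernoulli quadratic forms, arXiv:1912.12276.

[11] P. de Jong, A central limit theorem for generalized multilinear forms, J. Multivariate Anal. 34 (1990) 275–289.

[12] S.R. Jammalamadaka, S. Janson, Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances, Ann. Probab. 14 (1986) 1347–1358.

[13] G. Zheng, Four-moment criteria for Poisson convergence on Poisson and Rademacher chaoses, arXiv:2608.12451.

[14] D. Milesis, G. Zheng, Gamma approximation and Poisson–Gaussian invariance principle on Poisson chaos, arXiv:2609.02136.

[15] R. Herry, D. Malicet, G. Poly, Limit distributions for polynomials with independent and identically distributed entries, arXiv:2412.06749.

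[16] O.J. Assaad, Weak limits of multiple Wiener integrals: representation, extraction, and realization, arXiv:2608.12492.

[17] E.B. Dynkin, A. Mandelbaum, Symmetric statistics, Poisson point processes, and multiple Wiener integrals, Ann. Statist. 11 (1983) 739–745.

[18] R. Latała, J. Zinn, Necessary and sufficient conditions for the strong law of large numbers for U-statistics, Ann. Probab. 28 (2000) 1908–1924.

[19] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[20] D.M. Kane, A small PRG for polynomial threshold functions of Gaussians, in: Proc. 52nd IEEE Symposium on Foundations of Computer Science, 2011.

[21] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[22] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
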